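\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tail}{\mathsf{t}}

\title{SGD Distributional Dynamics of Three Layer Neural Networks\\ at the Maximal Update Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time mean field theorems for fully trained nonlinear networks with two hidden layers start from middle weights so small that their randomness averages out. At the larger maximal update scale this randomness survives, and the known theorems concern a fixed number of gradient steps. We prove a continuous-time limit for stochastic gradient descent (SGD) that covers both scales. For width $N$ and step size $\eps$ the error is $(N^{-1}\vee\eps)^{1/2-o(1)}$, with constants free of the input dimension and no relation between $N$ and $\eps$. The two hidden layers become independent at the same rate. The result holds on every bounded time interval if the first layer receives Gaussian noise of any fixed positive size, or if the inputs are orthogonal. For noiseless SGD with general inputs, it holds on a time interval that does not depend on $N$ or $\eps$ and grows without bound as the initial scale decreases.
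\end{abstract}

\tableofcontents

\section{Introduction}

A wide neural network trained by stochastic gradient descent (SGD) can often be described through the distribution of its neurons. For one hidden layer, Mei, Montanari and Nguyen \cite{MMN} showed that this distribution follows a deterministic evolution in continuous time when the width $N$ is large and the step size $\eps$ is small. Luo, Wang and Fung \cite{LWF} took up the same question for two hidden layers. Their main theorems state that the empirical distribution of each layer converges at every fixed time, and that the layers are asymptotically independent. Multilayer limits are also obtained in \cite{AOY,SS,NP,PN}. For three layers, the error bound of Pham and Nguyen \cite{PN} is of order $N^{-1/2}+\sqrt\eps$ up to a logarithm.

In these works the matrix between the hidden layers has entries of order $1/N$. Independent entries of this size average out, so all neurons of the second layer start from the same preactivation up to a shift. The maximal update scaling of Yang and Hu \cite{YH} removes this degeneracy by using initial entries of order $1/\sqrt N$. Its limit is known for a fixed number of steps \cite{Y,YH}. Recent refinements of the discrete-time theory include an operator representation with coupling bounds \cite{OR}, a central limit theorem for polynomial networks \cite{Wen}, and rates for residual networks \cite{CCM26}; see \cite{MG} for rates in the kernel regime. The regime of \cite{MMN,LWF} requires a number of steps of order $1/\eps\to\infty$. There the limit was derived by non-rigorous methods in \cite{BP}, and proved for linear networks \cite{CCFF} and for an untrained first layer \cite{CVB}. We know of no proof for a nonlinear network with both hidden layers trained, even for a short time and without a rate.

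This paper gives such a proof for two hidden layers of equal width. Let the initial middle matrix have a Gaussian part with entries of variance $\gamma^2/N$, so that $\gamma=0$ is the classical scale and $\gamma>0$ is the maximal update scale. We show that the limit equation is well posed on $[0,T]$ (Proposition \ref{prop:wp}). We then show that predictions and layer distributions converge with error
\[
C\,\delta\,\exp\big(C\gamma\sqrt{\log(1/\delta)}\big),\qquad \delta=\sqrt{N^{-1}\vee\eps},
\]
(Theorem \ref{thm:main}), and that the joint law of neurons from the two layers factorizes at this rate (Theorem \ref{thm:ind}). The horizon $T$ is arbitrary if the first layer receives Gaussian noise of any fixed positive size. Without noise we need $\mu\gamma^2T$ to be small, where $\mu$ is the largest absolute inner product of two distinct inputs. This is no restriction if $\gamma=0$ or if the inputs are orthogonal. We do not settle noiseless SGD with general inputs, fixed $\gamma>0$ and arbitrarily large $T$.

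There are two difficulties. First, the backpropagated signal multiplies a nonlinear function of the first layer weights, and it is a priori bounded only in mean square. The dynamics is therefore not Lipschitz, in contrast with the Gaussian design models of \cite{CCM21}. We prove that in the limit this signal is a Gaussian variable plus a bounded one. Second, the finite-width error must not grow with the number of steps. We obtain this by interpolating between one network of width $2N$ and two networks of width $N$.

Several tools are borrowed. The representation of the limiting matrix by two Gaussian isometries appears in \cite{OR}, where the resulting decoupling of the layers is also noted. The interpolation is the one that Guerra and Toninelli \cite{GT} introduced for free energies. Girsanov's theorem is used for disordered dynamics in \cite{BG}, and exponential weights for response functions in \cite{CCM21}. Freezing the mean field goes back to \cite{Szn}, and truncation against sub-Gaussian tails is used for multilayer networks in \cite{NP}. Rates for Gaussian design models are obtained by a different Gaussian comparison in \cite{FG}.

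Section 2 sets up the network and the algorithm. Section 3 constructs the limit, proves the results, and discusses their scope.

\section{Neural networks and SGD}

The examples $(x_k,y_k)\in\R^d\times\R$, $k\ge0$, are i.i.d.\ with law $\mathbb P$, and each is used once. Let $\mathcal X$ be the support of the input. The network is
\[
\hat y(x;\theta)=\frac1N\sum_{j=1}^N a_j\sigma_2(h_j(x)),\qquad
h_j(x)=\beta_j+\sum_{i=1}^N W_{ji}\,\sigma_1(w_i\cdot x).
\]
It is initialized by
\begin{equation}\label{init}
w_i^0\sim\nu_1,\qquad (a_j^0,\beta_j^0)\sim\nu_2,\qquad W^0_{ji}=\frac{m_{ji}}N+\gamma\,(G_N)_{ji}.
\end{equation}
Here the $m_{ji}$ are i.i.d.\ with mean $m$, the entries of $G_N$ are $\mathcal N(0,1/N)$, and all draws are independent of each other and of the data.

We use notation that also makes sense at infinite width. Index the two layers by probability spaces $\Omega_1,\Omega_2$, and let $H_l=L^2(\Omega_l)$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. At width $N$ both spaces are $\{1,\dots,N\}$ with the uniform measure. A parameter is $\theta=(w,W,\beta,a)$, where $w\in L^2(\Omega_1;\R^d)$, $\beta,a\in H_2$, and $W:H_1\to H_2$ is a bounded operator. Put
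\[
\|\theta\|=\|w\|+\|W\|_\op+\|\beta\|+\|a\|,
\]
and let $\|\theta\|_x$ be the same sum with $\|w\cdot x\|$ in place of $\|w\|$. The forward and backward fields at the input $x$ are
\[
s=\sigma_1(w\cdot x),\quad h=\beta+Ws,\quad \hat y=\ip a{\sigma_2(h)},\quad b=a\,\sigma_2'(h),\quad p=W^*b .
\]
Write $b\otimes s$ for the operator $f\mapsto\ip sf\,b$, and set
\begin{equation}\label{F}
F(\theta;x,y)=2(y-\hat y)\,\big(p\,\sigma_1'(w\cdot x)\,x,\ \ b\otimes s,\ \ b,\ \ \sigma_2(h)\big).
\end{equation}
At width $N$ this is minus the gradient of $(y-\hat y)^2$, with the $w$, $\beta$ and $a$ components multiplied by $N$. SGD with step size $\eps\xi(k\eps)$ and noise level $\tau\ge0$ is
\begin{equation}\label{sgd}
\theta^{k+1}=\theta^k+\eps\,\xi(k\eps)F(\theta^k;x_k,y_k)+\sqrt\tau\,\big(B_{(k+1)\eps}-B_{k\eps},0,0,0\big),
\end{equation}
where each first layer neuron has its own independent standard Brownian motion $B$ in $\R^d$. Plain SGD is the case $\tau=0$.

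\section{Theoretical Work}

We first describe the limit and then prove convergence to it. Assumptions \ref{a1}--\ref{a3}, listed at the start of Section \ref{sec:conv}, are in force throughout.

\subsection{Theoretical Framework}

\subsubsection{Joint Distribution}

Let $\Omega_1$ be the product space carrying $w^0\sim\nu_1$, a Brownian motion $B$, and a sequence of independent standard normal variables. Let $\Omega_2$ be the product space carrying $(a^0,\beta^0)\sim\nu_2$ and another such sequence. Denote the expectations by $\E_1$ and $\E_2$. Sending an orthonormal basis of $H_1$ to the normal sequence on $\Omega_2$ defines an isometry $U:H_1\to H_2$. Its range consists of centered jointly Gaussian variables independent of $(a^0,\beta^0)$. In the same way we get $V:H_2\to H_1$, whose range is Gaussian and independent of $(w^0,B)$. As in \cite{OR}, the role of $G_N$ is played by
\[
G=U+V^*,\qquad \|G\|_\op\le2 .
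\]
Let $\theta_0=(w^0,\ m\,1\otimes1+\gamma G,\ \beta^0,\ a^0)$. The limit dynamics is
\begin{equation}\label{flow}
\theta_t=\theta_0+\sqrt\tau\,(B_t,0,0,0)+\int_0^t\xi(r)\int F(\theta_r;x,y)\,\mathbb P(dx,dy)\,dr .
\end{equation}
A solution is a norm-continuous path satisfying \eqref{flow}. The integral is defined because $F$ is continuous, by dominated convergence.

We approach \eqref{flow} through a cutoff. Fix a smooth function $\chi$ with $\chi(u)=u$ on $[-1,1]$, $|\chi|\le2$, $|\chi'|\le1$ and $\chi''$ bounded. For $M\ge1$ let $\chi_M(u)=M\chi(u/M)$, and let $F_M$ be \eqref{F} with $\chi_M(p)$ in place of $p$. We set $F_\infty=F$.

Fix a finite $M$ and a data sequence. Let $\bar\theta^k$ be the iteration \eqref{sgd} at infinite width, started at $\theta_0$ and driven by $F_M$. Let $\bar s_k,\bar h_k,\bar b_k,\bar p_k$ be the fields of $\bar\theta^k$ at $x_k$, and let
\[
c_k=2\xi(k\eps)\big(y_k-\hat y(x_k;\bar\theta^k)\big).
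\]
Given the data, the $c_k$ and all inner products of barred fields are deterministic numbers. They are held fixed whenever we differentiate below.

\subsubsection{Marginal Distribution of Second Layer}

Let ${}_2\rho_{t,x}$ be the law on $\R^3$ of $(a_t,\beta_t,h_t(x))$ under a solution of \eqref{flow}. At time zero, $h_0(x)=\beta^0+m\ip1{s_0(x)}+\gamma Us_0(x)$. The last term gives each neuron its own Gaussian function of the input, and it is absent at the classical scale.

The middle component of $\bar\theta^k$ is $m\,1\otimes1+\gamma G+\eps\sum_{l<k}c_l\,\bar b_l\otimes\bar s_l$. Hence a second layer neuron obeys
\begin{equation}\label{n2}
\begin{aligned}
h_k&=\gamma g_k+\beta_k+m\ip1{\bar s_k}+\eps\sum_{l<k}c_l\ip{\bar s_l}{\bar s_k}\,b_l, & b_k&=a_k\sigma_2'(h_k),\\
a_{k+1}&=a_k+\eps c_k\sigma_2(h_k), & \beta_{k+1}&=\beta_k+\eps c_kb_k,
\end{aligned}
\end{equation}
with $g_k=G\bar s_k$. We regard \eqref{n2} as defining functions of the \emph{label} $\ell=(a^0,\beta^0)$ and of arbitrary real \emph{messages} $g_0,g_1,\dots$.

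\subsubsection{Marginal Distribution of First Layer}

Let ${}_1\rho_t$ be the law of $w_t$. A first layer neuron of $\bar\theta^k$ obeys
\begin{equation}\label{n1}
\begin{aligned}
s_k&=\sigma_1(w_k\cdot x_k),\qquad p_k=\gamma q_k+m\ip1{\bar b_k}+\eps\sum_{l<k}c_l\ip{\bar b_l}{\bar b_k}\,s_l,\\
w_{k+1}&=w_k+\eps c_k\chi_M(p_k)\sigma_1'(w_k\cdot x_k)\,x_k+\sqrt{\tau\eps}\,n_k,
\end{aligned}
\end{equation}
with $q_k=G^*\bar b_k$ and $n_k=(B_{(k+1)\eps}-B_{k\eps})/\sqrt\eps$. Again we regard these as functions of the label $\ell=(w^0,n_0,n_1,\dots)$ and of arbitrary messages $q_0,q_1,\dots$.

\subsubsection{Revisiting the Joint Distribution}

Let $u_k=U\bar s_k$ and $v_k=V\bar b_k$. These are centered Gaussian sequences, independent of the labels, with covariances $\ip{\bar s_k}{\bar s_l}$ and $\ip{\bar b_k}{\bar b_l}$. We claim that
\begin{equation}\label{resp}
g_k=u_k+\sum_{l<k}R_{kl}\,b_l,\qquad q_k=v_k+\sum_{l\le k}S_{kl}\,s_l,\qquad
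R_{kl}=\E_1\frac{\partial s_k}{\partial v_l},\qquad S_{kl}=\E_2\frac{\partial b_k}{\partial u_l}.
\end{equation}
Argue by induction in the order $g_0,q_0,g_1,\dots$. Inserting the earlier identities into \eqref{n1} expresses $\bar s_k$ as a function of the label and of $v_0,\dots,v_{k-1}$, with bounded derivatives in $v$. For $f\in H_2$, Gaussian integration by parts gives
\[
\ip{V^*\bar s_k}f=\E_1[\bar s_k\,Vf]=\sum_{l<k}R_{kl}\ip{\bar b_l}f .
\]
This is the formula for $g_k$, and the one for $q_k$ follows in the same way. Thus the two layers interact only through deterministic coefficients. We call $R$ and $S$ the response coefficients.

\subsection{Convergence Properties}\label{sec:conv}

Let $K\ge1$ be an arbitrary constant.

\begin{assump}\label{a1}
We have $T,\gamma,\tau\in[0,K]$, $\eps\in(0,1]$, and $\|\xi\|_\infty,\|\xi\|_{\rm Lip}\le K$.
\end{assump}

\begin{assump}\label{a2}
The data satisfy $|x|\le1$ and $|y|\le K$. The activations are $C^3$, and their derivatives of orders $0$ to $3$ are bounded by $K$.
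\end{assump}

\begin{assump}\label{a3}
We have $|a^0|\le K$ and $\|m_{ji}\|_{\psi_2}\le K$. The laws $\nu_1,\nu_2$ satisfy the Poincar\'e inequality ${\rm Var}(f)\le K\,\E|\nabla f|^2$ for $C^1$ functions $f$.
\end{assump}

\begin{assump}\label{a4}
Let $\mu=\sup\{|x\cdot x'|:x,x'\in\mathcal X,\ x\ne x'\}\in[0,1]$. One of the following holds:
\[
\text{\rm(a)}\ \ \tau>0;\qquad\qquad \text{\rm(b)}\ \ \tau=0\ \text{ and }\ \mu\gamma^2T\le c(K).
\]
Here $c(K)>0$ depends only on $K$ and is fixed in Lemma \ref{lem:apriori}.
\end{assump}

For example, Assumptions \ref{a2} and \ref{a3} allow $\tanh$ activations, $w^0\sim\mathcal N(0,I_d)$, $a^0$ uniform on $[-1,1]$ and $\beta^0=0$.

Constants $C,C',\dots$ depend only on $K$, and in case (a) on $\tau$. They may change from line to line. They never depend on $d,N,\eps,M$ or the data. Since $M\ge1$, a factor $e^{CM}$ absorbs constants and powers of $M$. Step indices are always at most $T/\eps$.

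\begin{proposition}\label{prop:wp}
Under Assumptions \ref{a1}--\ref{a4}, equation \eqref{flow} has a unique solution on $[0,T]$. For every $t\le T$ and $x\in\mathcal X$, it satisfies $|p_t(x)-\gamma Vb_t(x)|\le C$ almost surely on $\Omega_1$.
\end{proposition}

\begin{proof}
The last component of $F_M$ is bounded pointwise by $C(1+\|a\|)$, and the second has operator norm at most $C(1+\|a\|)^2$. By Gronwall's inequality, every trajectory of \eqref{sgd} or \eqref{flow} whose initial $\|W\|_\op$ is at most a constant stays in a closed set
\[
\Theta=\{\theta:\ \|a\|_\infty\le C,\ \|W\|_\op\le C\}.
\]
This holds at any width and for any cutoff $M\le\infty$. In particular $|c_k|\le C$. We need three lemmas.

\begin{lemma}\label{lem:stab}
Let $\theta,\theta'\in\Theta$. Their fields $s,h,\hat y,b,p$ at $x$ differ in norm by at most $C\|\theta-\theta'\|_x$. If $M<\infty$ and $M\le M_1,M_2\le\infty$, then
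\[
\|F_{M_1}(\theta;x,y)-F_{M_2}(\theta';x,y)\|\le CM\|\theta-\theta'\|_x+C\,\|(|p'|-M)_+\| ,
\]
where $p'$ is the field of $\theta'$. The last term can be dropped if $M_1=M_2=M$.
\end{lemma}

\begin{proof}
The first claim follows in the order $s,h,\hat y,b,p$ from the bounds on $\|a\|_\infty$, $\|W\|_\op$ and the activations. It handles every factor in \eqref{F} except $\chi_{M_i}(p)\sigma_1'(w\cdot x)$, whose norm is at most $C$. Let $p''$ be $p'$ clipped to $[-M,M]$. Both $\chi_{M_i}$ are $1$-Lipschitz and fix $p''$. Therefore, pointwise,
\[
|\chi_{M_1}(p)\sigma_1'(w\cdot x)-\chi_{M_2}(p')\sigma_1'(w'\cdot x)|
\le K|p-p'|+2K(|p'|-M)_++KM|(w-w')\cdot x| .
\]
If $M_1=M_2=M$, use $|\chi_M|\le2M$ instead of clipping.
\end{proof}

Thus $F_M$ is Lipschitz on $\Theta$. Picard iteration gives a solution $\theta^M_t$ of \eqref{flow} with $F_M$ in place of $F$; the iterates stay in $\Theta$ by the bounds above.

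\begin{lemma}\label{lem:time}
There is a function $X\ge0$ of the data, depending on $M$ and $\eps$, such that
\[
\max_k\|\bar\theta^k-\theta^M_{k\eps}\|\le e^{CM}X,\qquad \Pr\big(X>C\sqrt\eps\,(1+z)\big)\le2e^{-z^2}\quad(z\ge0).
\]
\end{lemma}

\begin{proof}
Consider the vectors
\[
\eps\,\xi(l\eps)\Big[F_M(\theta^M_{l\eps};x_l,y_l)-\int F_M(\theta^M_{l\eps};x,y)\,\mathbb P(dx,dy)\Big].
\]
They are independent and centered. They have norm at most $C\eps$ in the Hilbert space obtained by giving the second component the Hilbert--Schmidt norm. Let $X$ be $\sqrt\eps$ plus the largest norm of a partial sum. For independent centered vectors in a Hilbert space whose squared norm bounds sum to $\sigma^2$, that maximum exceeds $r$ with probability at most $2e^{-r^2/(2\sigma^2)}$ \cite[Theorem 3.5]{Pin}. This gives the tail bound.

Next, $\|\theta_t^M-\theta^M_r\|_x\le C|t-r|^{1/2}$ for $|x|\le1$, since only $B\cdot x$ enters this seminorm. By Lemma \ref{lem:stab}, replacing the time integral in \eqref{flow} by its Riemann sum costs at most $CM\sqrt\eps$. Hence
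\[
\|\bar\theta^k-\theta^M_{k\eps}\|\le CMX+CM\eps\sum_{l<k}\|\bar\theta^l-\theta^M_{l\eps}\|,
\]
and Gronwall's inequality applies.
\end{proof}

The next lemma is the only place where Assumption \ref{a4} enters directly. Its bound does not depend on $M$.

\begin{lemma}\label{lem:apriori}
There are $c(K)>0$ and $\eps_0(K)>0$ with the following property. If Assumption \ref{a4} holds, $\eps M\le\eps_0$, and all $x_l$ lie in $\mathcal X$, then $|\bar p_k-\gamma v_k|\le C$ almost surely for all $k$.
\end{lemma}

\begin{proof}
By \eqref{n1} and \eqref{resp}, it suffices to bound $\sum_l|S_{kl}|$. For $\lambda\ge1$ put
\[
R_k^\lambda=\sum_{l<k}|R_{kl}|e^{-\lambda(k-l)\eps},\qquad S_k^\lambda=\sum_{l\le k}|S_{kl}|e^{-\lambda(k-l)\eps},\qquad |\zeta|_\lambda=\max_{l\le k}e^{-\lambda l\eps}|\zeta_l| .
\]
Then $R^\lambda_k$ is the supremum of $e^{-\lambda k\eps}|\sum_lR_{kl}\zeta_l|$ over $|\zeta|_\lambda\le1$, and likewise for $S_k^\lambda$. The sequence $j\mapsto\eps\sum_{l<j}|\zeta_l|$ has norm at most $|\zeta|_\lambda/\lambda$. In this proof $C$ depends only on $K$, while $C_\lambda$ may also depend on $\lambda$. A dot denotes the derivative with respect to $u$ (Step 1) or $v$ (Steps 2 and 3) in a deterministic direction $\zeta$ with $|\zeta|_\lambda\le1$.

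\medskip\noindent\emph{Step 1: the second layer.}
Suppose that $\gamma R_j^\lambda\le\eta_0$ for all $j\le k$. From \eqref{n2} and \eqref{resp},
\[
|\dot a|_\lambda\le C|\dot h|_\lambda,\qquad |\dot b|_\lambda\le C|\dot h|_\lambda,\qquad |\dot h|_\lambda\le\gamma+(\eta_0+C/\lambda)\,|\dot b|_\lambda .
\]
So there are $\eta_0,\lambda_0,\Lambda>0$, depending only on $K$, such that for $\lambda\ge\lambda_0$,
\begin{equation}\label{step1}
\gamma R_j^\lambda\le\eta_0\ \text{ for all }j\le k\quad\Longrightarrow\quad S_k^\lambda\le\Lambda .
\end{equation}
We will find $\lambda\ge\lambda_0$, depending only on $K$ and $\tau$, such that
\begin{equation}\label{step2}
S_j^\lambda\le\Lambda\ \text{ for all }j<k\quad\Longrightarrow\quad\gamma R_k^\lambda\le\eta_0 .
\end{equation}
Induction then gives $\sum_l|S_{kl}|\le\Lambda e^{\lambda T}$ for all $k$, which proves the lemma.

\medskip\noindent\emph{Step 2: the first layer in case (a).}
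Condition on $v$ and $w^0$. Given $w_0,\dots,w_l$, the vector $w_{l+1}$ is Gaussian with covariance $\tau\eps I_d$. For the same past, replacing $v$ by $v+r\zeta$ moves its mean by at most $C\eps|r\zeta_l|$. By the chain rule for relative entropy, the two laws of $(w_0,\dots,w_k)$ have relative entropy at most
\[
\frac{Cr^2}{\tau}\,\eps\sum_{l<k}\zeta_l^2\le\frac{Cr^2e^{2\lambda k\eps}}{\tau\lambda}.
\]
Apply Pinsker's inequality to the bounded function $s_k$, average over $v$ and $w^0$, divide by $r$, and let $r\to0$. This gives $R^\lambda_k\le C(\tau\lambda)^{-1/2}$. So \eqref{step2} holds for large $\lambda$.

\medskip\noindent\emph{Step 3: the first layer in case (b).}
Assume the left side of \eqref{step2}. Put $\pi_j=c_j\chi_M(p_j)$ and $Z=\eps\sum_{j<k}(1+|v_j|)$. For $j<k$,
\begin{gather*}
|\pi_j|\le C_\lambda(1+|v_j|),\qquad|\dot\pi_j|\le C_\lambda\big(\gamma+\max_{l\le j}|\dot w_l|\big),\\
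|\dot w_{j+1}|\le|\dot w_j|+C\eps\big(|\pi_j||\dot w_j|+|\dot\pi_j|\big).
\end{gather*}
Gronwall's inequality gives the rough bound
\begin{equation}\label{rough}
|\dot w_j|+|\dot\pi_j|\le C_\lambda\gamma\,e^{C_\lambda Z}\qquad(j<k).
\end{equation}
To improve it, fix $x\in\mathcal X$ and define
\[
z_j=w_j\cdot x,\qquad I_j=\eps|x|^2\sum_{l<j:\ x_l=x}\dot\pi_l,\qquad e_j=\dot z_j-\sigma_1'(z_j)I_j .
\]
Suppose that $x_j=x$, and let $L_j=1+\eps|x|^2\pi_j\sigma_1''(z_j)$. Then
\[
\dot z_{j+1}=L_j\dot z_j+\sigma_1'(z_j)(I_{j+1}-I_j),\qquad \sigma_1'(z_{j+1})=L_j\sigma_1'(z_j)+O(\eps^2\pi_j^2),
\]
so $e_{j+1}=L_je_j+O(\eps^2\pi_j^2|I_j|+\eps^2|\pi_j||\dot\pi_j|)$. Suppose instead that $x_j\ne x$. Then
\[
I_{j+1}=I_j,\qquad |z_{j+1}-z_j|\le C\eps\mu|\pi_j|,\qquad|\dot z_{j+1}-\dot z_j|\le C\eps\mu\big(|\pi_j||\dot w_j|+|\dot\pi_j|\big).
\]
Since $|\pi_j|\le CM$, in both cases
\[
|e_{j+1}|\le(1+C\eps|\pi_j|)|e_j|+C\eps(\mu+\eps M)(1+|\pi_j|)\big(|\dot w_j|+|\dot\pi_j|+|I_j|\big).
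\]
With $e_0=0$ and \eqref{rough}, this yields $|e_j|\le C_\lambda\gamma(\mu+\eps M)Ze^{C_\lambda Z}$ for $j\le k$. The $v_j$ are Gaussian with variance at most $C$. Hence $\|Z\|\le CT$, and $\|e^{C_\lambda Z}\|\le C'_\lambda$ by Jensen's inequality.

Now take $x=x_j$, so that $\dot s_j=\sigma_1'(z_j)\dot z_j$. The numbers $\mathsf s_j=\E_1|\dot s_j|$ satisfy
\[
\mathsf s_j\le C\eps\sum_{l<j}\E_1|\dot\pi_l|+C_\lambda\gamma T(\mu+\eps M).
\]
Also $e^{-\lambda l\eps}\E_1|\dot\pi_l|\le C(1+|\mathsf s|_\lambda)$ for $l<k$, because $S_l^\lambda\le\Lambda$. Therefore
\[
|\mathsf s|_\lambda\le\frac C\lambda(1+|\mathsf s|_\lambda)+C_\lambda\gamma T(\mu+\eps M).
\]
For large $\lambda$ we get $\gamma R^\lambda_k\le\gamma|\mathsf s|_\lambda\le C/\lambda+C_\lambda\gamma^2T(\mu+\eps M)$. First choose $\lambda$ so that the first term is at most $\eta_0/2$. Then choose $c(K)$ and $\eps_0$ so that the second is too. This proves \eqref{step2}.
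\end{proof}

We now remove the cutoff. Fix $M$, $t$ and $x\in\mathcal X$. Let $\eps\to0$ with $k=\lfloor t/\eps\rfloor$. By Lemma \ref{lem:time} we can choose data sequences with inputs in $\mathcal X$ along which $\bar\theta^k\to\theta^M_t$. We may take $x_k=x$, because $\bar\theta^k$ does not depend on $x_k$. Balls of $L^\infty$ are closed in $L^2$, so Lemmas \ref{lem:stab} and \ref{lem:apriori} give
\begin{equation}\label{gb}
|p^M_t(x)-\gamma Vb^M_t(x)|\le C .
\end{equation}
The variable $Vb_t^M(x)$ is centered Gaussian with variance at most $C$. So there are constants $M_0,C_1$ such that for $M\ge M_0$,
\begin{equation}\label{tail}
\big\|(|p^M_t(x)|-M+1)_+\big\|\le C\tail_M,\qquad \tail_M=\exp\Big(-\frac{M^2}{C_1\gamma^2}\Big),
\end{equation}
with $\tail_M=0$ if $\gamma=0$. Let $\theta^{M'}$ be any solution with cutoff $M'\in[M,\infty]$. Lemma \ref{lem:stab} with $\theta'=\theta^M_t$ and Gronwall's inequality give
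\begin{equation}\label{cauchy}
\sup_{t\le T}\|\theta^{M'}_t-\theta^M_t\|\le e^{CM}\tail_M .
\end{equation}
The right side tends to zero, so $\theta^M$ converges uniformly to a path $\theta$ in $\Theta$. By Lemma \ref{lem:stab}, $F_M(\theta^M_t;x,y)\to F(\theta_t;x,y)$ uniformly, so $\theta$ solves \eqref{flow}. The case $M'=\infty$ of \eqref{cauchy} gives uniqueness, and \eqref{gb} passes to the limit.
\end{proof}

We turn to the finite network, trained by \eqref{sgd} from \eqref{init} without any cutoff. Let ${}_1\hat\rho_k$ be the empirical distribution of the $w_i^k$, and let ${}_2\hat\rho_{k,x}$ be that of the $(a^k_j,\beta^k_j,h_j^k(x))$. A \emph{test function} is a $C^2$ function $\varphi$ with $|\varphi|,|\nabla\varphi|,\|\nabla^2\varphi\|_\op\le1$. We write $\|Y\|_4=(\E Y^4)^{1/4}$.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, and let $\delta=\sqrt{N^{-1}\vee\eps}$. For $k\le T/\eps$, $|x|\le1$ and test functions $\varphi_1,\varphi_2$, put
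\[
\mathcal E=|\hat y(x;\theta^k)-\hat y(x;\theta_{k\eps})|
+\Big|\int\varphi_1\,d({}_1\hat\rho_k-{}_1\rho_{k\eps})\Big|
+\Big|\int\varphi_2\,d({}_2\hat\rho_{k,x}-{}_2\rho_{k\eps,x})\Big| .
\]
Then, for all $N$ and $\eps$,
\begin{equation}\label{rate}
\|\mathcal E\|_4\le\err(N,\eps):=C\,\delta\,\exp\big(C\gamma\sqrt{\log(1/\delta)}\big).
\end{equation}
Moreover, let $N\to\infty$ and $\eps=\eps_N$ with $\eps_N\log N\to0$, all else being fixed. Then for each $t\le T$ and $|x|\le1$, almost surely ${}_1\hat\rho_{\lfloor t/\eps\rfloor}\Rightarrow{}_1\rho_t$ and ${}_2\hat\rho_{\lfloor t/\eps\rfloor,x}\Rightarrow{}_2\rho_{t,x}$.
\end{thm}

\begin{proof}
Fix $M\ge M_0$ and, until the last step, the data. The \emph{frozen network} of width $N$ consists of $N$ neurons \eqref{n1} and $N$ neurons \eqref{n2}. They carry the labels of the actual network and exchange the messages
\[
g_k=G_Ns_k,\qquad q_k=G_N^\top b_k .
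\]
If $\psi$ is a function of the label and messages of one neuron, let $\tilde\psi\in\R^N$ be its values in the frozen network, and let $\bar\psi$ be its value at infinite width.

Write $\partial_\alpha$ for the derivative with respect to the message with index $\alpha$, and define
\[
[\psi]_1=\sup|\nabla_\ell\psi|+\sum_\alpha\sup|\partial_\alpha\psi|,\qquad[\psi]_2=\sum_\alpha[\partial_\alpha\psi]_1 .
\]
The suprema run over all messages and all labels with $|a^0|\le K$. For vector valued $\psi$ we use the operator norm of $\nabla_\ell\psi$.

\begin{lemma}\label{lem:der}
Each $\psi\in\{w_k,s_k,p_k,a_k,\beta_k,h_k,b_k\}$ satisfies $[\psi]_1+[\psi]_2\le e^{CM}$. Furthermore $|s_k|,|a_k|,|b_k|\le C$, and
\begin{equation}\label{causal}
\Big|\frac{\partial s_k}{\partial q_l}\Big|\le C\eps\,e^{CM(k-l)\eps}\,\mathbf 1_{l<k},\qquad
\Big|\frac{\partial b_k}{\partial g_l}\Big|\le C\,\mathbf 1_{l=k}+C\eps\,\mathbf 1_{l<k}.
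\end{equation}
\end{lemma}

\begin{proof}
The bounds on $a_k$ and $b_k$ follow from $|c_k|\le C$. The chain rule gives
\begin{equation}\label{chain}
[\Psi(\psi)]_1\le\|\Psi'\|_\infty[\psi]_1,\qquad[\Psi(\psi)]_2\le\|\Psi'\|_\infty[\psi]_2+\|\Psi''\|_\infty[\psi]_1^2 .
\end{equation}
The map $(p,z)\mapsto\chi_M(p)\sigma_1'(z)$ has first and second derivatives at most $CM$. The linear function $w^0+\sqrt{\tau\eps}\sum_{l<k}n_l$ of the label has operator norm at most $\sqrt{1+\tau T}$. So \eqref{n1} gives
\[
[w_k]_1\le CM+CM\eps\sum_{l<k}\max_{j\le l}[w_j]_1 ,
\]
and thus $[w_k]_1\le e^{CM}$. The same inequality then holds for $[\cdot]_2$, with $e^{CM}$ as its first term. The bounds for $s_k$ and $p_k$ follow. The second layer is treated in the same way, with $C$ in place of $CM$.

For \eqref{causal}, note that $|\partial w_{l+1}/\partial q_l|\le C\eps$ because $|\chi_M'|\le1$. After that step, the running maximum of $|\partial w_j/\partial q_l|$ grows by a factor at most $1+CM\eps$ per step. In \eqref{n2}, the message $g_l$ enters $h_l$ with coefficient $\gamma$, and reaches later steps only through terms that carry a factor $\eps$. Gronwall's inequality gives the second bound.
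\end{proof}

The next lemma bounds the finite-width error uniformly in the number of steps.

\begin{lemma}\label{lem:width}
Let $\psi$ be a real function of one neuron with $[\psi]_1+[\psi]_2\le e^{CM}$, bounded in the label when all messages vanish. Let $\varpi\ge0$ be a $C^2$ function on $\R$ with $|\varpi'|,|\varpi''|\le C$. There are constants $C',N_0$ such that for $N\ge N_0$,
\[
\Big\|\ \|\varpi(\tilde\psi)\|-\|\varpi(\bar\psi)\|\ \Big\|_4\le e^{C'M}N^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\phi=\varpi(\psi)^2$ and $\Phi_N=\|\varpi(\tilde\psi)\|^2$. Since $\varpi\ge0$, Taylor's formula gives $(\varpi')^2\le2\|\varpi''\|_\infty\varpi$. Hence
\begin{equation}\label{selfb}
|\partial_\alpha\phi|\le C\sqrt\phi\,|\partial_\alpha\psi|,\qquad
|\partial_\alpha\partial_\kappa\phi|\le C\sqrt\phi\,\big(|\partial_\alpha\psi||\partial_\kappa\psi|+|\partial_\alpha\partial_\kappa\psi|\big).
\end{equation}
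In this proof $|\cdot|$ is the unnormalized Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm.

\medskip\noindent\emph{Step 1: the interpolating network.}
Take disjoint sets $\mathcal I_1,\mathcal I_2$ of $2N$ neurons each, with independent labels. Give half of each set the sign $\varsigma_i=1$, and the other half $\varsigma_i=-1$. For $\vartheta\in[0,1]$, let $A$ be the symmetric matrix on $\mathcal I_1\cup\mathcal I_2$ that vanishes within each layer and has independent entries
\[
A_{ij}\sim\mathcal N\Big(0,\frac{1+\vartheta\varsigma_i\varsigma_j}{2N}\Big),\qquad i\in\mathcal I_1,\ j\in\mathcal I_2 .
\]
Run the frozen network with this matrix, and let $\Phi$ be the average of $\phi$ over the layer on which $\psi$ is defined. At $\vartheta=0$ we have one network of width $2N$, so $\E\Phi=\E\Phi_{2N}$. At $\vartheta=1$ we have two independent networks of width $N$, so $\E\Phi=\E\Phi_N$.

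All variances are at most $1/N$. Comparison with an i.i.d.\ matrix gives $\E\|A\|_\op\le2\sqrt2$, and Gaussian concentration gives
\begin{equation}\label{Atail}
\Pr(\|A\|_\op\ge3+r)\le e^{-Nr^2/2}\qquad(r\ge0).
\end{equation}

List the messages $g_0,q_0,g_1,q_1,\dots$ as $z_\alpha$, and the corresponding vectors $s_0,b_0,s_1,b_1,\dots$ as $f_\alpha$. Extend each by zero to the other layer. Adding auxiliary vectors $\eta_\alpha$, we write the network as
\[
z_\alpha=Af_\alpha(z)+\eta_\alpha .
\]
Each $f_\alpha$ acts coordinatewise and depends only on earlier messages. All derivatives below are evaluated at $\eta=0$. Define block matrices by
\[
\sD_{\alpha\kappa}={\rm diag}(\partial_\kappa f_\alpha),\qquad J=\frac{\partial z}{\partial\eta}=(I-A\sD)^{-1},\qquad Q=\frac{\partial f}{\partial\eta}=\sD J,
\]
where $A$ acts on each block.

\medskip\noindent\emph{Step 2: derivative bounds.}
Call a family of random variables $(X_\iota)$ \emph{tame} if $|X_\iota|\le P_\iota(\|A\|_\op)$ for deterministic nondecreasing functions $P_\iota$ with $\sum_\iota P_\iota(r)\le e^{C(M+r^2)}$ for all $r\ge0$. By \eqref{Atail}, for $N\ge N_0$ a tame family satisfies
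\begin{equation}\label{tame}
\sum_\iota\|X_\iota\|_4\le\sum_{n\ge1}e^{C(M+n^2)}\Pr(\|A\|_\op\ge n-1)^{1/4}\le e^{C'M}.
\end{equation}
Call an array \emph{row-tame} if its rows are tame with a common constant. Matrix products of row-tame arrays are row-tame.

Let $D_{\alpha\kappa}=\sup|\partial_\kappa f_\alpha|$. Then $\|J_{\alpha\kappa}\|_\op$ is at most the $(\alpha,\kappa)$ entry of the finite sum $\sum_{n\ge0}(rD)^n$, with $r=\|A\|_\op$. The matrix $D$ consists of the two off-diagonal blocks described in \eqref{causal}. In the maximum row sum norm with weights $e^{-\lambda(k-l)\eps}$, these blocks have norms at most $C/(\lambda-CM)$ and $C$. For $\lambda=CM+1+2C^2r^2$, the matrix $(rD)^2$ therefore has weighted norm at most $1/2$. The unweighted row sums of $\sum_n(rD)^n$ are then at most $2(1+Cr)e^{\lambda T}$. So the arrays $\|\sD_{\alpha\kappa}\|_\op$, $\|J_{\alpha\kappa}\|_\op$ and $\|Q_{\alpha\kappa}\|_\op$ are row-tame.

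The gradient and Hessian of $\Phi$ in $\eta$ have blocks
\begin{align*}
\nabla_\alpha\Phi&=\frac1{2N}\sum_\kappa J_{\kappa\alpha}^\top\,\partial_\kappa\phi,\\
\sH_{\alpha\kappa}&=\sum_{\alpha',\kappa'}J_{\alpha'\alpha}^\top\,{\rm diag}\Big(\frac{\partial_{\alpha'}\partial_{\kappa'}\phi}{2N}+\sum_\iota(A\nabla_\iota\Phi)\,\partial_{\alpha'}\partial_{\kappa'}f_\iota\Big)J_{\kappa'\kappa},
\end{align*}
where vectors are multiplied coordinatewise. We have $|\sqrt\phi|=\sqrt{2N\Phi}$ and $\|{\rm diag}(v)\|_F=|v|$. Hence \eqref{selfb} and Lemma \ref{lem:der} give
\begin{equation}\label{gradhess}
|\nabla_\alpha\Phi|\le\sqrt{\Phi/N}\;X_\alpha,\qquad\|\sH_{\alpha\kappa}\|_F\le\sqrt{\Phi/N}\;X_{\alpha\kappa},
\end{equation}
where $(X_\alpha)$ is tame and $(X_{\alpha\kappa})$ is tame as a family indexed by pairs.

\medskip\noindent\emph{Step 3: concentration.}
For either layer $\mathcal I'$, let
\[
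Y_{\alpha\kappa}=\frac1N\sum_{j\in\mathcal I'}\varsigma_jf_{\alpha j}f_{\kappa j},\qquad
Y'_{\alpha\kappa}=\frac1N\sum_{j\in\mathcal I'}\varsigma_jQ_{\alpha\kappa}(j,j).
\]
Swapping the two halves in both layers at once preserves the law of the network and changes the signs of these variables. So they have mean zero.

By tensorization, the labels and the entries of $\sqrt NA$ jointly satisfy a Poincar\'e inequality with constant $K$. Applying it to $Y$ and to $(Y-\E Y)^2$ gives
\begin{equation}\label{poin}
\|Y-\E Y\|_4\le C\,\big\|\,|\nabla Y|\,\big\|_4 .
\end{equation}
Let a dot denote the derivative along any unit direction in these variables. Then $\|\dot A\|_F\le CN^{-1/2}$ and $|\dot\ell|\le1$. Since $\dot z=J(\dot Af+A\,\nabla_\ell f\,\dot\ell)$ and $|f_\alpha|\le C\sqrt N$, we get
\begin{equation}\label{zdot}
\max_\alpha\big(|\dot z_\alpha|+|\dot f_\alpha|\big)+|\dot\psi|\le e^{C(M+\|A\|_\op^2)} .
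\end{equation}
Moreover,
\[
\|\dot\sD_{\alpha\kappa}\|_F\le[\partial_\kappa f_\alpha]_1\big(1+\max_\iota|\dot z_\iota|\big),\qquad
\dot Q=\dot\sD J+Q(\dot A\sD+A\dot\sD)J .
\]
So the array $\|\dot Q_{\alpha\kappa}\|_F$ is row-tame, with bounds that do not depend on the direction. By the Cauchy--Schwarz inequality,
\[
|\dot Y_{\alpha\kappa}|\le CN^{-1/2}(|\dot f_\alpha|+|\dot f_\kappa|),\qquad|\dot Y'_{\alpha\kappa}|\le CN^{-1/2}\|\dot Q_{\alpha\kappa}\|_F .
\]
Now \eqref{tame} and \eqref{poin} yield
\begin{equation}\label{Yb}
\max_{\alpha,\kappa}\|Y_{\alpha\kappa}\|_4+\max_\alpha\sum_\kappa\|Y'_{\alpha\kappa}\|_4\le e^{CM}N^{-1/2}.
\end{equation}

The bound \eqref{zdot} also holds for the frozen network of width $N$. Apply \eqref{poin} to $\sqrt{\Phi_N+r}$ and let $r\downarrow0$. This shows that $\sqrt{\Phi_N}$ is within $e^{CM}N^{-1/2}$ of its mean in $L^4$. That mean differs from $\sqrt{\E\Phi_N}$ by at most the standard deviation. Thus
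\begin{equation}\label{Phic}
\big\|\sqrt{\Phi_N}-\sqrt{\E\Phi_N}\big\|_4\le e^{CM}N^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 4: the derivative in $\vartheta$.}
For $i\in\mathcal I_1$ and $j\in\mathcal I_2$, let $E$ be the matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $\partial_E$ be the derivative in $A$ along $E$. Differentiating $z=Af(z)$ twice gives
\[
\partial_Ez=JEf,\qquad\partial_E^2z=2JEQEf+JA\,f''[\partial_Ez,\partial_Ez].
\]
The last term is also the second derivative of $z$ in $\eta$ along the fixed vector $Ef$. Hence
\[
\partial_E^2\Phi=(Ef)^\top\sH\,(Ef)+2\,\nabla\Phi\cdot EQEf .
\]
These derivatives grow at most polynomially in $A$. For $0<\vartheta<1$, Gaussian integration by parts therefore gives
\[
\frac d{d\vartheta}\E\Phi=\frac1{4N}\sum_{i\in\mathcal I_1,\,j\in\mathcal I_2}\varsigma_i\varsigma_j\,\E\,\partial_E^2\Phi
=\frac14\sum_{(\mathcal I,\mathcal I')}\sum_{\alpha,\kappa}\E\,\mathcal T_{\alpha\kappa}.
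\]
Here $(\mathcal I,\mathcal I')$ runs over the two orderings of the layers, and
\begin{align*}
\mathcal T_{\alpha\kappa}={}&Y_{\alpha\kappa}\sum_{i\in\mathcal I}\varsigma_i\sH_{\alpha\kappa}(i,i)+2Y'_{\alpha\kappa}\sum_{i\in\mathcal I}\varsigma_if_{\kappa i}(\nabla_\alpha\Phi)_i\\
&+\frac1N\sum_{i\in\mathcal I,\,j\in\mathcal I'}\varsigma_i\varsigma_j\Big(f_{\kappa i}\,\sH_{\alpha\kappa}(i,j)\,f_{\alpha j}+2f_{\kappa j}\,Q_{\alpha\kappa}(j,i)\,(\nabla_\alpha\Phi)_i\Big).
\end{align*}
The coordinates of each $f_\alpha$ are bounded, so \eqref{gradhess} gives
\[
|\mathcal T_{\alpha\kappa}|\le C\sqrt\Phi\,\Big(|Y_{\alpha\kappa}|X_{\alpha\kappa}+|Y'_{\alpha\kappa}|X_\alpha+N^{-1/2}X_{\alpha\kappa}+N^{-1}\|Q_{\alpha\kappa}\|_\op X_\alpha\Big).
\]
Apply H\"older's inequality with exponents $(2,4,4)$, and sum using \eqref{tame} and \eqref{Yb}. We find $|\frac d{d\vartheta}\E\Phi|\le e^{CM}N^{-1/2}\sqrt{\E\Phi}$. Integrating in $\vartheta$,
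\begin{equation}\label{double}
\big|\sqrt{\E\Phi_{2N}}-\sqrt{\E\Phi_N}\big|\le e^{CM}N^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 5: identifying the limit.}
We use Yang's master theorem \cite[Theorem 2.10]{Y}. It concerns a fixed finite sequence of vectors built from initial vectors with i.i.d.\ Gaussian coordinates, independent of $G_N$. The allowed operations are polynomially bounded coordinatewise maps and multiplication by $G_N$ or $G_N^\top$. The theorem states that the coordinate average of any polynomially bounded function of these vectors converges almost surely to an expectation. In that expectation, each product $G_Ns$ is replaced by a centered Gaussian variable $u^s$ plus $\sum_b b\,\E[\partial s/\partial v^b]$, where the sum is over the earlier products $G_N^\top b$. Each product $G_N^\top b$ is replaced symmetrically, with Gaussian part $v^b$. The covariances are $\E u^su^{s'}=\E ss'$ and $\E v^bv^{b'}=\E bb'$. The two Gaussian families and the initial variables are mutually independent.

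For fixed $\eps$, $M$ and data, the frozen network has this form. Indeed, each label is a measurable function of a standard normal variable, $s_k$ and $b_k$ are bounded, and $\phi$ grows at most quadratically in the messages, uniformly in the label. The replacement rule is exactly \eqref{resp}. So $\Phi_N\to\|\varpi(\bar\psi)\|^2$ almost surely. The means also converge, because $\Phi_N$ is bounded by a fixed multiple of $1+\|G_N\|_\op^2$. Sum \eqref{double} over the widths $N,2N,4N,\dots$ and add \eqref{Phic} to finish the proof.
\end{proof}

We apply Lemma \ref{lem:width} in two ways. First, if also $|\psi|\le C$, take $\varpi(u)=\sqrt{u+C+1}$ on $[-C,C]$. This gives
\[
\|\Delta(\psi)\|_4\le e^{CM}N^{-1/2},\qquad\text{where }\Delta(\psi)=|\ip1{\tilde\psi}-\ip1{\bar\psi}| .
\]
Second, let $\varpi_M$ be the convolution of $(|u|-M+\frac12)_+$ with a fixed smooth probability density on $[-\frac12,\frac12]$. Then $(|u|-M)_+\le\varpi_M(u)\le(|u|-M+1)_+$, and we use $\varpi_M$ with $\psi=p_l$. Define
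\begin{align*}
r_l={}&\Delta(s_l)+\Delta(b_l)+\Delta(a_l\sigma_2(h_l))+\eps\sum_{j<l}\big(\Delta(s_js_l)+\Delta(b_jb_l)\big)\\
&+\big|\,\|\varpi_M(\tilde p_l)\|-\|\varpi_M(\bar p_l)\|\,\big| .
\end{align*}
By Lemma \ref{lem:der} and \eqref{chain}, Lemma \ref{lem:width} applies to every term. So $\|r_l\|_4\le e^{CM}N^{-1/2}$ for $N\ge N_0$, uniformly in the data.

Next we compare the frozen network with the actual one. Let $r_*$ be the operator norm of the matrix with entries $(m_{ji}-m)/N$. The standard bound for matrices with independent centered sub-Gaussian entries \cite[Theorem 4.4.5]{Ver} gives $\|r_*\|_4\le CN^{-1/2}$. The event $\mathcal A=\{\|G_N\|_\op\le3,\ r_*\le1\}$ therefore has $\Pr(\mathcal A^c)\le CN^{-2}$. Put
\[
\tilde\theta^l=\Big(\tilde w_l,\ \ m\,1\otimes1+\gamma G_N+\eps\sum_{j<l}c_j\,\tilde b_j\otimes\tilde s_j,\ \ \tilde\beta_l,\ \ \tilde a_l\Big).
\]
On $\mathcal A$, both $\theta^l$ and $\tilde\theta^l$ lie in $\Theta$, after enlarging its constant. By \eqref{n2} and \eqref{n1}, the fields $h,b,p$ of $\tilde\theta^l$ at $x_l$ are within $Cr_l$ of $\tilde h_l,\tilde b_l,\tilde p_l$. Likewise $|\hat y(x_l;\tilde\theta^l)-\hat y(x_l;\bar\theta^l)|\le Cr_l$. So $\tilde\theta^l$ satisfies \eqref{sgd} with $F_M$, up to an error $CM\eps r_l$ at step $l$. For $x_l\in\mathcal X$, the field $p$ of $\tilde\theta^l$ at $x_l$ satisfies
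\[
\|(|p|-M)_+\|\le Cr_l+\|(|\bar p_l|-M+1)_+\|\le Cr_l+e^{CM}X+C\tail_M ,
\]
by Lemmas \ref{lem:stab} and \ref{lem:time} and by \eqref{tail}. Apply Lemma \ref{lem:stab} with $M_1=\infty$, $M_2=M$ and $\theta'=\tilde\theta^l$, and then Gronwall's inequality. On $\mathcal A$ we obtain
\[
\|\theta^k-\tilde\theta^k\|\le e^{CM}\Big(r_*+\eps\sum_{l<k}r_l+X+\tail_M\Big).
\]
Also $\|\bar\theta^k-\theta_{k\eps}\|\le e^{CM}(X+\tail_M)$, by Lemma \ref{lem:time} and \eqref{cauchy}.

None of $\theta^k,\tilde\theta^k,\bar\theta^k$ depends on $x_k$, so we may evaluate the fields at step $k$ with $x_k=x$. The three observables in $\mathcal E$ are bounded by $C$, and are $C$-Lipschitz on $\Theta$. On $\mathcal A$, their values at $\tilde\theta^k$ and $\bar\theta^k$ differ by at most
\[
Cr_k+\Delta(\varphi_1(w_k))+\Delta(\varphi_2(a_k,\beta_k,h_k)).
\]
Collect these bounds, add $C\mathbf 1_{\mathcal A^c}$, and let the data be random again. For $N\ge N_0$ this gives
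\begin{equation}\label{final}
\mathcal E\le e^{CM}(X+\tail_M)+Y,\qquad\|X\|_4\le C\sqrt\eps,\qquad\|Y\|_4\le e^{CM}N^{-1/2}.
\end{equation}
Choose $M=M_0+\gamma\sqrt{C_1\log(1/\delta)}$, so that $\tail_M\le\delta$. This proves \eqref{rate} for $N\ge N_0$. For $N<N_0$ it follows from $\mathcal E\le C$.

For the almost sure statement, keep $M$ fixed in \eqref{final}. For every $r>0$ we have $\Pr(Y>r)=O(N^{-2})$. By Lemma \ref{lem:time}, $\Pr(X>r)$ is also summable in $N$ when $\eps_N\log N\to0$. The Borel--Cantelli lemma gives $\limsup_N\mathcal E\le e^{CM}\tail_M$ almost surely, and we let $M\to\infty$. It remains to use a countable convergence-determining family of test functions and the continuity of $t\mapsto\theta_t$.
\end{proof}

We finish with the independence of the layers. The argument in \cite{LWF} goes through a criterion on joint tails. Here we obtain factorization of the joint law at finite width, with a rate.

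\begin{thm}\label{thm:ind}
Suppose that Assumptions \ref{a1}--\ref{a4} hold. Let $n\le N$, $k\le T/\eps$ and $|x|\le1$, and let $\varphi_{1,i},\varphi_{2,i}$, $i\le n$, be test functions. Then
\begin{multline*}
\bigg|\E\prod_{i=1}^n\varphi_{1,i}(w_i^k)\,\varphi_{2,i}\big(a_i^k,\beta_i^k,h_i^k(x)\big)-\prod_{i=1}^n\int\varphi_{1,i}\,d\,{}_1\rho_{k\eps}\int\varphi_{2,i}\,d\,{}_2\rho_{k\eps,x}\bigg|\\
\le n\,\err(N,\eps)+\frac{2n^2}N .
\end{multline*}
\end{thm}

\begin{proof}
The law of $\theta^k$ is invariant under separate permutations of the two layers. So in each layer we may replace the indices $1,\dots,n$ by an independent uniform sample without replacement. These samples can be coupled with samples with replacement so that all indices agree with probability at least $1-n^2/N$. With replacement, the expectation equals
\[
\E\prod_{i=1}^n\int\varphi_{1,i}\,d\,{}_1\hat\rho_k\int\varphi_{2,i}\,d\,{}_2\hat\rho_{k,x}.
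\]
All factors are bounded by one. Replace them by their limits one pair at a time, using \eqref{rate}.
\end{proof}

\subsection{Special Cases and Limitations}

\paragraph{The rate.}
For $\eps\le1/N$, the bound \eqref{rate} is $N^{-1/2+o(1)}$. The exponent cannot be improved, since ${}_1\hat\rho_0$ is the empirical distribution of $N$ independent draws. At the classical scale $\gamma=0$, Assumption \ref{a4} holds for plain SGD with any inputs and any horizon. The bound is then $C\sqrt{N^{-1}\vee\eps}$, with no logarithm.

\paragraph{Plain SGD at the maximal update scale.}
If the inputs are pairwise orthogonal, as for a one-hot encoding, then $\mu=0$. Since $K$ is arbitrary, the theorems then hold for every $\gamma$ and $T$. For given $\gamma$ and $T$ they also hold when the inputs are close enough to orthogonal. For general inputs they hold up to time $\min\{K,c(K)/\gamma^2\}$, for any $K$ allowed by the assumptions. In particular, every horizon is reached once $\gamma$ is a small enough positive constant.

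\paragraph{Clipped backpropagation.}
Suppose that the finite network is itself trained with $F_M$ for a fixed $M$. Then the tail term in Lemma \ref{lem:stab} is absent, and Lemma \ref{lem:apriori} is not needed. The proof of Theorem \ref{thm:main} gives convergence to $\theta^M$ with error $e^{CM}\sqrt{N^{-1}\vee\eps}$ under Assumptions \ref{a1}--\ref{a3} alone.

\paragraph{What remains open.}
The case left open is SGD without noise or clipping, with general inputs, fixed $\gamma>0$ and arbitrarily large $T$. The missing estimate is Lemma \ref{lem:apriori}; every other step holds there. The constant in case (a) diverges as $\tau\to0$, so it does not settle this case.

\begin{thebibliography}{99}

\bibitem{AOY} D. Ara\'ujo, R. I. Oliveira and D. Yukimura. A mean-field limit for certain deep neural networks. arXiv:1906.00193, 2019.

\bibitem{BG} G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. \emph{Probab. Theory Related Fields} 102, 1995.

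\bibitem{BP} B. Bordelon and C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. \emph{NeurIPS}, 2022.

\bibitem{CCM21} M. Celentano, C. Cheng and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.

\bibitem{CCM26} L.-P. Chaintron, L. Chizat and J. Maass. ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit. arXiv:2603.18168, 2026.

\bibitem{CVB} Z. Chen, E. Vanden-Eijnden and J. Bruna. A functional-space mean-field theory of partially-trained three-layer neural networks. arXiv:2210.16286, 2022.

\bibitem{CCFF} L. Chizat, M. Colombo, X. Fern\'andez-Real and A. Figalli. Infinite-width limit of deep linear neural networks. \emph{Comm. Pure Appl. Math.} 77, 2024.

\bibitem{FG} \emph{A frozen Gaussian comparison for high-dimensional training dynamics}. arXiv:2612.20275, 2026.

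\bibitem{GT} F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. \emph{Comm. Math. Phys.} 230, 2002.

\bibitem{LWF} V. Luo, Y. Wang and G. Fung. SGD distributional dynamics of three layer neural networks. arXiv:2012.15036, 2020.

\bibitem{OR} \emph{Maximal-update limits of neural networks: operator representations, sample path regularity and uniform coupling bounds}. arXiv:2612.28452, 2026.

\bibitem{MMN} S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci. USA} 115, 2018.

\bibitem{MG} E. Mosig Garc\'ia. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.

\bibitem{NP} P.-M. Nguyen and H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. \emph{Math. Stat. Learn.} 6, 2023.

\bibitem{PN} H. T. Pham and P.-M. Nguyen. Global convergence of three-layer neural networks in the mean field regime. \emph{ICLR}, 2021. arXiv:2105.05228.

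\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.

\bibitem{SS} J. Sirignano and K. Spiliopoulos. Mean field analysis of deep neural networks. \emph{Math. Oper. Res.} 47, 2022.

\bibitem{Szn} A.-S. Sznitman. Topics in propagation of chaos. \emph{Lecture Notes in Math.} 1464, Springer, 1991.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Wen} G. G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz and D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449, 2026.

\bibitem{Y} G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.

\bibitem{YH} G. Yang and E. J. Hu. Tensor programs IV: feature learning in infinite-width neural networks. \emph{ICML}, 2021. arXiv:2011.14522.

\end{thebibliography}

\end{document}
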